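# Private Distributed Functional Learning: Minimax Rates and the Value of Unlabeled Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Divide-and-conquer methods for functional linear regression are largely motivated by privacy, but the distributed gradient descent estimator can reveal with certainty whether a given curve was used in training. We determine what a rigorous guarantee costs. Each of $m$ machines holds $k$ curves, $n$ of them labeled, and sends one $(\varepsilon,\delta)$-differentially private message. For sub-Gaussian curves with unknown covariance, regularity index $\theta\ge0$, capacity index $\alpha$ and fixed $\varepsilon$, the minimax excess risk is, up to logarithms,
$$
(mn)^{-\frac{2\theta+1}{2\theta+1+\alpha}}+(mn^2\varepsilon^2)^{-\frac{2\theta+1}{2\theta+1+2\alpha}}+\big(mn^2\varepsilon^2k^{1/\alpha-2}\big)^{-\frac{2\theta+1}{2\theta+2}}.
$$
With at least $n$ public unlabeled curves, the same formula holds uniformly over $\varepsilon\le1$. The last term is a new obstruction: a machine with few curves must spend most of its privacy budget on the leading principal components. It persists even if the central processor knows the covariance. Consequently, unlabeled curves improve the minimax rate polynomially, which they cannot do without privacy. A gradient descent algorithm attains the rate without saturation and without any alignment between kernel and covariance.

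**Keywords:** functional linear model, divide and conquer, differential privacy, semi-supervised learning, gradient descent, minimax rate

## 1 Introduction

Clinical monitoring records and financial histories are naturally modeled as random functions. A basic tool for predicting from such data is the functional linear model
$$
Y=\int_\Omega\beta^*(t)X(t)\,dt+\zeta. \tag{1}
$$
Here $\Omega$ is a compact domain, $X$ is a centered random element of $L^2(\Omega)$, and the centered noise $\zeta$ is independent of $X$. The excess risk of an estimator $\widehat\beta$ is
$$
\mathcal R(\widehat\beta)=\mathbb E_X\langle\widehat\beta-\beta^*,X\rangle^2 .
$$
Cai and Yuan [8] showed that, for slopes in a reproducing kernel Hilbert space, the optimal rate is governed by an operator composed of the kernel and the covariance of $X$.

When the curves belong to different institutions, it is natural to let each institution send one message to a central processor. Such divide-and-conquer schemes were analyzed for regularized least squares in [20, 22]. Yu, Fan, Shi and Zhou [25] introduced distributed gradient descent functional learning (DGDFL), which averages local gradient descent iterates. With $N$ labeled curves they obtained the optimal rate $N^{-(2\theta+1)/(2\theta+1+\alpha)}$ on up to about $N^{\theta/(2\theta+1+\alpha)}$ machines. They also showed that unlabeled curves enlarge this range.

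A principal motivation in [25] is that no raw record leaves its owner. This alone does not protect the records, as Proposition 1 shows. We therefore require each message to be differentially private [12], and ask three questions. What is the best possible learning rate? How many machines can be used before privacy slows it down? What are unlabeled curves worth?

We answer these questions by a lower bound for all one-shot private protocols and an algorithm that matches it. The main contribution is the third term of the rate. To privatize a curve efficiently, a machine should first rescale it by the inverse square root of the covariance. With $k$ curves it can do so for only about $k$ principal components. We prove that no mechanism, however nonlinear, gets around this limitation. The key estimate is Proposition 3.

## 2 Main results and discussions

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$ or of a Euclidean space, and $(f\otimes g)u=\langle g,u\rangle f$. Let $L_K$ be the integral operator of a known Mercer kernel $K$, and $L_C=\mathbb E[X\otimes X]$. Put
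$$
T=L_K^{1/2}L_CL_K^{1/2},\qquad T_\lambda=T+\lambda I,\qquad \mathcal N(\lambda)=\operatorname{Tr}(T_\lambda^{-1}T).
$$
We assume that the eigenfunctions $\varphi_j$ of $L_K$ form an orthonormal basis. The decreasing eigenvalues $\kappa_j$ of $L_K$ and $c_j$ of $L_C$ satisfy
$$
\kappa_j\asymp j^{-a},\qquad c_j\le c_0j^{-b},\qquad a,b>1. \tag{2}
$$
The eigenfunctions of $L_C$ are unknown and arbitrary. By the singular value inequality for products, the $(2j-1)$-th eigenvalue of $T$ is at most $\kappa_jc_j$. Thus the usual capacity condition holds:
$$
\mathcal N(\lambda)\lesssim\lambda^{-\alpha},\qquad \alpha=\frac1{a+b}<\frac12 .
$$
We use the regularity condition of [25],
$$
\beta^*=L_K^{1/2}f^*,\qquad f^*=T^\theta g^*,\qquad\|g^*\|\le R,\qquad\theta\ge0, \tag{3}
$$
and abbreviate $s=2\theta+1$. In place of boundedness of the curves, we assume that for some $M\ge1$ and $\sigma>0$,
$$
\mathbb Ee^{\langle X,f\rangle}\le e^{M^2\langle L_Cf,f\rangle/2},\qquad \mathbb Ee^{t\zeta}\le e^{\sigma^2t^2/2}\qquad(f\in L^2(\Omega),\ t\in\mathbb R). \tag{4}
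$$
This covers Gaussian processes and curves with independent, uniformly bounded standardized scores. Let $\mathcal P$ be the class of laws satisfying (1)–(4). Constants in $\lesssim$ and $\asymp$ depend only on $K,b,c_0,\theta,R,M,\sigma$.

There are $m$ machines with $n$ independent labeled records each, and $N=mn$. Each machine also has $k-n\ge0$ unlabeled curves, which are further independent copies of $X$. We consider two schemes.

* In the *private scheme*, each machine has its own unlabeled curves, and all $k$ of its records are protected.
* In the *public scheme*, one pool of $k-n$ unlabeled curves is known to everybody, and the labeled records are protected.

In a *one-shot protocol*, machine $j$ draws a message from a Markov kernel $Q_j(\cdot\mid D_j^*)$, where $D_j^*$ consists of its $k$ records. The message lies in an arbitrary standard Borel space, and the estimator is any function of the messages. Shared randomness is allowed. The protocol is *$(\varepsilon,\delta)$-private* if, for each value of the shared randomness,
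$$
Q_j(A\mid D)\le e^\varepsilon Q_j(A\mid D')+\delta
$$
for all $j$, all events $A$, and all $D,D'$ that differ in one protected record. Throughout, $0<\varepsilon\le1$. Put $N_\varepsilon=mn^2\varepsilon^2$ and, for real $k\ge1$,
$$
\mathcal T(k)=\min\Big\{1,\ N^{-\frac s{s+\alpha}}+N_\varepsilon^{-\frac s{s+2\alpha}}+\big(N_\varepsilon k^{1/\alpha-2}\big)^{-\frac s{s+1}}\Big\}. \tag{5}
$$

### 2.1 Privacy of the DGDFL algorithm

DGDFL starts from $\beta_{0,D_j}=0$, iterates
$$
\beta_{t+1,D_j}=\beta_{t,D_j}-\frac{\gamma_t}n\sum_{(X,Y)\in D_j}\big(\langle\beta_{t,D_j},X\rangle-Y\big)L_KX
$$
on each labeled set $D_j$, and returns the average $\overline\beta$ of the local iterates after $t\ge1$ steps. For functional data, the correlation attack of [13] succeeds against it without error.

**Proposition 1.** *Let $X=\sum_j\sqrt{c_j}\,\xi_je_j$, with $(e_j)$ orthonormal, all $c_j>0$, and independent, uniformly bounded scores of mean zero and variance one. Suppose that $\zeta$ has no atoms, $\gamma_t>0$, and $\gamma_t\|L_K^{1/2}X\|^2\le1$. Then, almost surely, the limit*
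$$
\lim_{J\to\infty}\frac1J\sum_{j\le J}\frac{\langle L_K^{-1}\overline\beta,e_j\rangle\langle X^\circ,e_j\rangle}{c_j}
$$
*is nonzero if $X^\circ$ is a training curve, and zero if $X^\circ$ is an independent copy of $X$.*

The attacker needs only the covariance, the candidate curve and the final estimator, however large $N$ is.

### 2.2 Private gradient descent functional learning algorithm

Let $0<\delta<1$. Take a large constant $C_1$, then a large constant $C_2\ge720C_1$, and put
$$
\mathcal L=\log\frac{3(mk)^2}\delta,\qquad\Lambda=C_2\mathcal L^2 .
$$
Let $\bar p=\max\{1,\lfloor\varepsilon k/\Lambda\rfloor\}$ in the private scheme and $\bar p=\max\{1,\lfloor(k-n)/\Lambda\rfloor\}$ in the public scheme. Set
$$
\lambda=\mathcal T(\bar p)^{1/s},\qquad p=\min\{\bar p,\lceil\lambda^{-\alpha}\rceil\},\qquad J=\Big\lceil\Big(\frac{n\varepsilon}{p\Lambda}\Big)^2\Big\rceil,
$$
$$
\rho=C_1p\mathcal L,\qquad B=C_1\mathcal L,\qquad \tau=\frac{120B\sqrt\rho\,\mathcal L}{n\varepsilon},\qquad h=\Big\lceil\frac{8\mathcal L}\varepsilon\Big\rceil .
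$$
The integer $p$ is roughly the number of principal components to which a machine adapts its noise. Define
$$
\Gamma_0=p^{-b}\sum_j\kappa_{\max\{j,p\}}\,\varphi_j\otimes\varphi_j,\qquad x=L_K^{1/2}X,\qquad z=\Gamma_0^{-1/2}x. \tag{6}
$$
The map $X\mapsto z$ is bounded, and $\operatorname{Tr}\Gamma_0\lesssim p^{1-1/\alpha}$.

Let $\mathcal I$ index the protected records of a machine. For $S\subset\mathcal I$, put $V_S=V_\emptyset+\varpi\sum_{i\in S}z_i\otimes z_i$, where:

* if $p=1$, then $\varpi=0$ and $V_\emptyset=I$;
* if $p\ge2$ in the private scheme, then $\varpi=1/k$ and $V_\emptyset=I$;
* if $p\ge2$ in the public scheme, then $\varpi=0$ and $V_\emptyset$ is $I$ plus the average of $z\otimes z$ over the pool.

**Step 1: weights.** This step is a regularized form of the construction of Brown, Hopkins and Smith [4]. For $0\le t\le2h+1$, define $\rho_t$ by $\rho_t^{-1}=\rho^{-1}-t\varpi$. Call $S$ *$t$-good* if $\langle z_i,V_S^{-1}z_i\rangle\le\rho_t$ for all $i\in S$. Unions of $t$-good sets are $t$-good, so there is a largest one, $S_t$. It is found by repeatedly deleting violators, and it increases with $t$. Put
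$$
\mathrm{sc}=\min\Big\{h,\ \min_{t\le h}\big(|\mathcal I\setminus S_t|+t\big)\Big\},\qquad w_i=\frac1h\#\{t:h<t\le2h,\ i\in S_t\}.
$$
The machine adds Laplace noise of scale $4/\varepsilon$ to $\mathrm{sc}$. If the result is at least $h/2$, it sends zeros in Step 2.

**Step 2: messages.** Each machine uses its own independent Rademacher sequences $(\omega_{\ell j})_{j\ge1}$, $1\le\ell\le J$, taken from the shared randomness. Put
$$
\omega_\ell(X)=\sum_j\omega_{\ell j}\langle X,\varphi_j\rangle,\qquad\widetilde\omega_\ell=\sum_j\sqrt{\kappa_j}\,\omega_{\ell j}\varphi_j,
$$
with $\omega_\ell(X)=0$ if the series diverges. Let $V_w=V_\emptyset+\varpi\sum_iw_iz_i\otimes z_i$. Draw independent centered Gaussian elements $G_0,\dots,G_J$ with covariance $\Gamma=\Gamma_0^{1/2}V_w\Gamma_0^{1/2}$. With $[\cdot]$ denoting truncation to $[-B,B]$, the machine sends
$$
Z_0=\frac1n\sum_{i=1}^nw_i[Y_i]x_i+\tau G_0,\qquad Z_\ell=\frac1n\sum_{i=1}^nw_i[\omega_\ell(X_i)]x_i+\tau\sqrt J\,G_\ell .
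$$

**Step 3: gradient descent.** The central processor averages $Z_0$ over the machines to get $\widetilde y$, and averages $J^{-1}\sum_\ell Z_\ell\otimes\widetilde\omega_\ell$ to get $\widetilde T$. Let $\Pi$ be the projection onto the ball of radius $R_0=R(c_0\kappa_1)^\theta$, which contains $f^*$. With $\gamma=1/(4+4c_0\kappa_1)$, $t_*=\lceil1/(\gamma\lambda)\rceil$ and $f_0=0$, it computes
$$
f_{t+1}=\Pi\big(f_t-\gamma(\widetilde Tf_t-\widetilde y)\big),\qquad\widehat\beta=\frac1{t_*}\sum_{t=t_*}^{2t_*-1}L_K^{1/2}f_t. \tag{7}
$$

**Theorem 1.** *For all $m,n\ge1$ and $k\ge n$, this protocol is $(\varepsilon,\delta)$-private, and*
$$
\sup_{\mathcal P}\mathbb E\mathcal R(\widehat\beta)\lesssim\mathcal L^{1+2/\alpha}\times\begin{cases}\mathcal T(1+\varepsilon k)&\text{in the private scheme},\\ \mathcal T(1+k-n)&\text{in the public scheme}.\end{cases}
$$

### 2.3 Lower bound and the value of unlabeled curves

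Our main theorem applies to every protocol and has no logarithmic loss.

**Theorem 2.** *Let $m,n\ge1$, $k\ge n$ and $0\le\delta\le\varepsilon^2/\sqrt N$. In either scheme, every one-shot $(\varepsilon,\delta)$-private protocol satisfies*
$$
\sup_{\mathcal P}\mathbb E\mathcal R(\widehat\beta)\gtrsim\mathcal T(k).
$$
*This remains true if curves and noise are Gaussian and the central processor is given $L_C$ and all unlabeled curves.*

**Corollary 1.** *Let $0<\delta\le\varepsilon^2/\sqrt N$. Up to constants and the factor $\mathcal L^{1+2/\alpha}$, the minimax risk is $\mathcal T(k)$ in each of the following cases:*

1. *the private scheme with $\varepsilon$ bounded away from zero;*
2. *the public scheme with $k\ge2n$ and arbitrary $\varepsilon\le1$.*

**Corollary 2.** *Let $0<\delta\le\varepsilon^2/\sqrt N$ and $N_\varepsilon\ge1$. Put $m^*=\varepsilon^2N^{s/(s+\alpha)}$ and $k^*=N_\varepsilon^{\alpha/(s+2\alpha)}$.*

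1. *If $m\le m^*$, the non-private rate $N^{-s/(s+\alpha)}$ is attained up to logarithms, without unlabeled curves.*
2. *If $m\ge m^*$, every protocol has worst-case risk $\gtrsim(m/m^*)^{s/(s+2\alpha)}N^{-s/(s+\alpha)}$, and*
$$
\mathcal T(k)\asymp\big(N_\varepsilon\min\{k,k^*\}^{1/\alpha-2}\big)^{-\frac s{s+1}}.
$$

Thus unlabeled curves do not raise the number of machines for which privacy is free. Beyond that number they reduce the risk polynomially, until each machine has $k^*$ curves.

For example, take $a=4$, $b=2$ and $\theta=0$, as for a cubic spline kernel and curves as rough as Brownian motion. The non-private rate is $N^{-6/7}$. With fixed $\varepsilon$ and one record per machine, the minimax rate is $N^{-1/2}$. With one labeled curve among $k$, it is $(Nk^4)^{-1/2}$, until it reaches $N^{-3/4}$ at $k=N^{1/8}$.

### 2.4 Some further remarks

**Earlier work on private estimation.** The first two terms of (5) have the form found by Cai, Chakraborty and Vuursteen [5] for federated nonparametric regression. Private minimax rates for functional means and varying coefficient models appear in [6, 24], and for finite-dimensional federated linear regression in [19]. In these problems a known basis is adequate for calibrating the noise, and there is no counterpart of our third term.

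Chen, Li, Rakhlin and Simchi-Levi [9] characterize ill-conditioned private linear regression in the central and interactive local models, up to factors polynomial in the dimension. Their lower bounds fix the covariate law. Our third term arises because the machines do not know that law. Public data were used for preconditioning in [2], and at the server of a non-interactive protocol in [23]. We know of no earlier lower bound that determines their value for model (1).

**Borrowed tools.** Gaussian process noise comes from [17], and perturbed least squares statistics are used in [21]. Noise shaped by the empirical covariance is due to [3], and the stable weights to [4]. The passage from privacy to Fisher information in Section 5.3 follows the approach of [1, 5, 7]. The new ingredients are Proposition 3, its use in the lower bound, and the noise geometry (6) that matches it.

**Limitations.** We assume known class parameters and have not optimized the logarithms. In the private scheme with $\varepsilon\to0$, our bounds on the third term differ by the replacement of $k$ with $1+\varepsilon k$. This gap does not affect the threshold $m^*$. Theorem 2 makes no claim about protocols with several rounds.

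## 3 Preliminary results

### 3.1 Error of gradient descent with perturbed moments

The operator $\widetilde T$ is not self-adjoint, so we use an energy estimate in place of spectral calculus.

**Lemma 1.** *Let $0<\lambda\le1$ and $\mathcal Q=\|T_\lambda^{-1/2}(\widetilde y-Tf^*)\|+R_0\|T_\lambda^{-1/2}(\widetilde T-T)\|$. The output of (7) satisfies*
$$
\mathcal R(\widehat\beta)\le48\mathcal Q^2+2R^2s^s\lambda^s,\qquad\mathcal R(\widehat\beta)\le4c_0\kappa_1R_0^2 .
$$

*Proof.* We have $\mathcal R(L_K^{1/2}f)=\|T^{1/2}(f-f^*)\|^2$ and $\|T\|\le c_0\kappa_1$, which gives the second bound.

The data-free iterates $f_t^\circ=f^*-(I-\gamma T)^tf^*$ lie in the ball. Put $e_t=f_t-f_t^\circ$ and $r_t=(\widetilde T-T)f_t-(\widetilde y-Tf^*)$. Then $\|T_\lambda^{-1/2}r_t\|\le\mathcal Q$ and $\|e_{t+1}\|\le\|e_t-\gamma(Te_t+r_t)\|$. Since $\gamma\|T_\lambda\|\le1/4$,
$$
2|\langle r_t,e_t\rangle|\le\tfrac12\langle T_\lambda e_t,e_t\rangle+2\mathcal Q^2,\qquad\gamma\|Te_t+r_t\|^2\le\tfrac12\langle Te_t,e_t\rangle+\tfrac12\mathcal Q^2 .
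$$
Therefore
$$
\|e_{t+1}\|^2\le(1+\gamma\lambda/2)\|e_t\|^2-\gamma\langle Te_t,e_t\rangle+3\gamma\mathcal Q^2 .
$$
Divide by $(1+\gamma\lambda/2)^{t+1}$ and sum over $t<2t_*$. These factors lie in $[1,4]$ and $e_0=0$, so $\sum_{t<2t_*}\langle Te_t,e_t\rangle\le24t_*\mathcal Q^2$.

For $t\ge t_*$, condition (3) gives $\|T^{1/2}(f_t^\circ-f^*)\|^2\le R^2\sup_{u\ge0}u^se^{-2u/\lambda}\le R^2s^s\lambda^s$. Convexity completes the proof. ∎

### 3.2 Empirical operators and basic lemmas

By (4), a linear functional $\xi$ of $X$ with variance one satisfies $\mathbb Ee^{\xi^2/(4M^2)}\le\sqrt2$. Expanding in principal components and using Jensen's inequality, we obtain, for bounded $A$,
$$
\mathbb E\exp\Big(\frac{\|AX\|^2}{4M^2\,\mathbb E\|AX\|^2}\Big)\le\sqrt2,\qquad\text{hence}\qquad\mathbb E\|AX\|^4\lesssim(\mathbb E\|AX\|^2)^2. \tag{8}
$$

**Lemma 2.** *Let $z$ be as in (6), and let $\widehat\Sigma$ be the average of $z\otimes z$ over $u\ge\Lambda p$ independent curves. Outside an event of probability $e^{-\mathcal L}$, and a further event of probability $e^{-3\mathcal L}$ for each $i$,*
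$$
\langle z_i,(I+\widehat\Sigma)^{-1}z_i\rangle\le\rho .
$$
*Here $z_i$ is any copy of $z$, which may or may not enter $\widehat\Sigma$.*

*Proof.* Let $\Sigma=\mathbb E[z\otimes z]$. Let $E$ be spanned by $\varphi_1,\dots,\varphi_p$ and the first $p$ eigenfunctions of $L_C$. For $e\perp E$ we have $\langle z,e\rangle=p^{b/2}\langle X,e\rangle$. Computing the trace separately on $E$ and $E^\perp$,
$$
\operatorname{Tr}\big(\Sigma(I+\Sigma)^{-1}\big)\le2p+p^b\sum_{j>p}c_j\lesssim p .
$$
So $\bar z=(I+\Sigma)^{-1/2}z$ has a covariance $\bar\Sigma\preceq I$ of trace $O(p)$.

By [18, Theorem 9], for a sub-Gaussian vector with $\bar\Sigma\preceq I$ and $u\ge\operatorname{Tr}\bar\Sigma+\mathcal L$, the empirical covariance is within $O\big(\sqrt{(\operatorname{Tr}\bar\Sigma+\mathcal L)/u}\big)$ of $\bar\Sigma$ in operator norm, with probability at least $1-e^{-\mathcal L}$. This error is at most $1/2$ for large $C_2$. Then $I+\widehat\Sigma\succeq(I+\Sigma)/2$, and the quantity to be bounded is at most $2\|\bar z_i\|^2$. Now apply (8). ∎

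**Lemma 3.** *Let $P=N(v,\Sigma)$ and $P'=N(v',\Sigma')$ be finite-dimensional Gaussian laws. Suppose that $\|\Sigma^{-1/2}(v'-v)\|$ and $\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|_{HS}$ are at most $\Delta=\varepsilon/(10\mathcal L)$. Then $P'(A)\le e^{\varepsilon/2}P(A)+\delta$ for all $A$.*

*Proof.* We may assume $v=0$, $\Sigma=I$ and $\Sigma'=I+E$. At the point $v'+(I+E)^{1/2}g$, with $g$ standard normal,
$$
\log\frac{dP'}{dP}=\tfrac12\|v'\|^2+\tfrac12\big(\operatorname{Tr}E-\log\det(I+E)\big)+\langle v',(I+E)^{1/2}g\rangle+\tfrac12\big(\langle Eg,g\rangle-\operatorname{Tr}E\big).
$$
The first two terms sum to at most $\Delta^2$. By the standard tail bounds for Gaussian linear and quadratic forms, the last two are at most $\Delta\sqrt{3\mathcal L}$ and $\Delta(\sqrt{\mathcal L}+\mathcal L)$, except with total probability $2e^{-\mathcal L}\le\delta$. The sum is then at most $5\Delta\mathcal L=\varepsilon/2$. ∎

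## 4 Analysis of the private algorithm

### 4.1 Stability and privacy

**Proposition 2.** *Steps 1 and 2 are $(\varepsilon,\delta)$-private on arbitrary inputs.*

*Proof.* If $\varpi\ne0$, then $p\le\varepsilon k/\Lambda$, so $p\sqrt{J+1}\le3\varepsilon k/\Lambda$. In all cases, therefore,
$$
24\varpi\rho\sqrt{J+1}\le\frac\varepsilon{10\mathcal L},\qquad h\varpi\rho\le\frac1{16},\qquad\rho\le\rho_t\le2\rho. \tag{9}
$$
Fix the Rademacher sequences and two data sets that differ at index $i_0$. Primes refer to the second data set.

If $S$ is $t$-good, then $V_{S\setminus\{i_0\}}\succeq(1-\varpi\rho_t)V_S$. Since $\rho_t/(1-\varpi\rho_t)=\rho_{t+1}$, it follows that
$$
S_t\setminus\{i_0\}\subset S'_{t+1},\qquad S'_t\setminus\{i_0\}\subset S_{t+1}\qquad(t\le2h). \tag{10}
$$
Hence $|\mathrm{sc}-\mathrm{sc}'|\le2$, and the Laplace test is $(\varepsilon/2,0)$-private. If either score equals $h$, each data set passes the test with probability at most $e^{-\mathcal L}\le\delta$, and the claim follows.

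Suppose now that both scores are below $h$. Then $|\mathcal I\setminus S_h|<h$, so
$$
V_w\succeq V_{S_h}\succeq(1-2h\varpi\rho)V_{S_{2h+1}}\succeq\tfrac12V_{S_{2h+1}} .
$$
Thus $\langle z_i,V_w^{-1}z_i\rangle\le4\rho$ for $i\in S_{2h+1}$. By (10), this covers every $i$ with $w_i>0$ and every $i\ne i_0$ with $w_i'>0$. The symmetric statement holds for $V'_{w'}$.

Also by (10), $|w_i-w_i'|\le1/h$ for $i\neq i_0$, and $w_i=w_i'=1$ on $S_h\setminus\{i_0\}$. Hence $\sum_{i\ne i_0}|w_i-w_i'|\le1$. It follows that
$$
V'_{w'}-V_w\preceq8\varpi\rho\,V'_{w'}\preceq\tfrac12V'_{w'} .
$$
So, if $w'_{i_0}>0$, then $\langle z'_{i_0},V_w^{-1}z'_{i_0}\rangle\le8\rho$.

The two weighted data sets therefore differ by total weight at most $3$, carried by vectors with $\|V_w^{-1/2}z\|^2\le8\rho$. Consequently
$$
\|V_w^{-1/2}(V'_{w'}-V_w)V_w^{-1/2}\|_{HS}\le24\varpi\rho,
$$
and each weighted mean in Step 2, written in terms of $z$, changes by at most $3B\sqrt{8\rho}/n$ in the norm $\|V_w^{-1/2}\cdot\|$.

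Let $E$ be the finite-dimensional span of all vectors $z$ in the two data sets. On $E^\perp$, both $V_w$ and $V'_{w'}$ are the identity. The two messages are therefore obtained from Gaussian vectors in $E^{J+1}$ by the same operation: apply $\Gamma_0^{1/2}$ and add independent noise with a common law. For these Gaussian vectors, the two quantities in Lemma 3 are at most $12B\sqrt\rho/(n\tau)$ and $24\varpi\rho\sqrt{J+1}$. Both are at most $\varepsilon/(10\mathcal L)$. Lemma 3 and composition with the test finish the proof. ∎

### 4.2 Deriving learning rates: proof of Theorem 1

Privacy is Proposition 2. Consider the event that, on every machine, $\mathcal I$ is $0$-good, the test is passed, and no truncation occurs.

Goodness follows from Lemma 2 if $p\ge2$, and from (8) if $p=1$, since then $z=X$. When $\mathcal I$ is $0$-good, the test fails with probability at most $e^{-\mathcal L}$. By (4), (8) and Hoeffding's inequality, each truncation occurs with probability at most $e^{-3\mathcal L}$. As $J\le n^2$, the event fails with probability $O(me^{-\mathcal L}+(mk)^3e^{-3\mathcal L})=O(1/N)$.

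The loss is bounded by Lemma 1. At an additive cost of $O(1/N)$, we may therefore analyze the ideal messages, which have all weights equal to one, no test and no truncation. For these, $\mathbb E\Gamma\preceq T+\Gamma_0$, so
$$
\mathbb E\|T_\lambda^{-1/2}G_\ell\|^2\le\mathcal N(\lambda)+\lambda^{-1}\operatorname{Tr}\Gamma_0\lesssim\lambda^{-\alpha}+\lambda^{-1}p^{1-1/\alpha}=:\mathcal D .
$$
By (4), (8) and the Cauchy–Schwarz inequality,
$$
\mathbb E\big[\|T_\lambda^{-1/2}x\|^2\,(Y^2+\|x\|^2+\|X\|^2)\big]\lesssim\mathcal N(\lambda). \tag{11}
$$
We have $\mathbb E[Yx]=Tf^*$, and the Gaussian terms are conditionally centered and independent. Hence
$$
\mathbb E\|T_\lambda^{-1/2}(\widetilde y-Tf^*)\|^2\lesssim\frac{\mathcal N(\lambda)}N+\frac{\tau^2\mathcal D}m .
$$

On one machine, write $\widehat T=n^{-1}\sum_ix_i\otimes x_i$ and $Z_\ell^\circ=n^{-1}\sum_i\omega_\ell(X_i)x_i$. Averaging over the signs gives $\mathbb E_\omega[Z_\ell^\circ\otimes\widetilde\omega_\ell]=\widehat T$. Also $\|\widetilde\omega_\ell\|^2=\operatorname{Tr}L_K$. The machine's contribution to $\widetilde T-T$ is a sum of three centered, mutually orthogonal terms:
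$$
(\widehat T-T)+\frac1J\sum_\ell(Z_\ell^\circ\otimes\widetilde\omega_\ell-\widehat T)+\frac\tau{\sqrt J}\sum_\ell G_\ell\otimes\widetilde\omega_\ell .
$$
Since $\|T_\lambda^{-1/2}L_K^{1/2}L_C^{1/2}\|\le1$, inequality (11) gives
$$
\mathbb E\|T_\lambda^{-1/2}Z_\ell^\circ\|^2=\mathbb E\Big\|\frac1n\sum_iT_\lambda^{-1/2}x_i\otimes X_i\Big\|_{HS}^2\lesssim\operatorname{Tr}L_C+\frac{\mathcal N(\lambda)}n .
$$
Contributions of different machines are orthogonal. Bounding the operator norm by the Hilbert–Schmidt norm, we obtain
$$
\mathbb E\mathcal Q^2\lesssim\frac{\mathcal N(\lambda)}N+\frac1{mJ}+\frac{\tau^2\mathcal D}m\lesssim\frac{\lambda^{-\alpha}}N+\mathcal L^5\,\frac{p^2+p\lambda^{-\alpha}+\lambda^{-1}p^{2-1/\alpha}}{N_\varepsilon}.
$$

If $\lambda<1$, its definition gives
$$
\max\Big\{\frac{\lambda^{-\alpha}}N,\ \frac{\lambda^{-2\alpha}}{N_\varepsilon},\ \frac{\bar p^{\,2-1/\alpha}}{\lambda N_\varepsilon}\Big\}\le\lambda^s .
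$$
Moreover $p\le2\lambda^{-\alpha}$, and either $p=\bar p$ or $\lambda^{-1}p^{2-1/\alpha}\le\lambda^{-2\alpha}$. Lemma 1 now yields $\mathbb E\mathcal R(\widehat\beta)\lesssim\mathcal L^5\mathcal T(\bar p)$. For $\lambda=1$ this follows from boundedness of the loss.

Finally, $3\Lambda\bar p$ is at least $1+\varepsilon k$ in the private scheme and at least $1+k-n$ in the public scheme. Replacing $\bar p$ by these values costs at most a factor $(3\Lambda)^{1/\alpha-2}$. ∎

## 5 Analysis of general one-shot protocols

We use two facts about an $l\times l'$ matrix $G$ with independent standard normal entries, $l\ge l'$.

* Its singular values lie in $[\sqrt l-\sqrt{l'}-t,\ \sqrt l+\sqrt{l'}+t]$ with probability at least $1-2e^{-t^2/2}$ [10, Theorem II.13].
* If $l\ge l'+4$ and $t\ge1$, its pseudoinverse satisfies $\mathbb P\{\|G^\dagger\|\ge et\sqrt l/(l-l'+1)\}\le t^{-(l-l'+1)}$ [16, Proposition 10.4].

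### 5.1 A model with random principal components

For an integer $d\ge1$, put
$$
\mu=\mu_d=\tfrac14c_0(2d)^{-b}\kappa_{100d}\asymp d^{-1/\alpha}.
$$
In this section $\lambda\in(0,\mu]$ is a free parameter, and $q=\lambda/\mu$. Identify $\mathbb R^{100d}$ with the span of $\varphi_1,\dots,\varphi_{100d}$. Let $W$ be a $100d\times2d$ matrix with independent $N(0,1/(100d))$ entries.

Given $W$ and $v\in\mathbb R^d$, generate a record by
$$
u=(\sqrt\mu\,\xi,\sqrt\lambda\,\eta),\qquad X=L_K^{-1/2}Wu,\qquad Y=\langle v,\eta\rangle+\zeta, \tag{12}
$$
where $\xi,\eta\sim N(0,I_d)$ and $\zeta\sim N(0,\sigma^2)$ are independent. We call $u$ the *code* of the curve. The response depends only on the weak block $\eta$.

Let $\mathcal G$ be the event that all singular values of $W$ lie in $[1/2,2]$. The first fact, with $t=3$, gives $\mathbb P(\mathcal G)\ge1/2$.

**Lemma 4.** *On $\mathcal G$, the law (12) belongs to $\mathcal P$ whenever $\|v\|^2\le r_0^2:=R^2(\lambda/4)^s$. For any $\widehat\beta$ there is a function $\widehat v$ of $(\widehat\beta,W)$ with $\mathcal R(\widehat\beta)\ge\|\widehat v-v\|^2$.*

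*Proof.* The operator $L_C$ has rank $2d$ and norm at most $4\mu/\kappa_{100d}=c_0(2d)^{-b}$, so (2) holds. Gaussianity gives (4).

Take $f^*=W(W^\top W)^{-1}(0,v/\sqrt\lambda)$. Then $\langle f^*,Wu\rangle=\langle v,\eta\rangle$ and $\|f^*\|\le2\|v\|/\sqrt\lambda$. On the range of $W$ we have $T\succeq(\lambda/4)I$. Thus (3) holds with $\|g^*\|^2\le(4/\lambda)^s\|v\|^2\le R^2$.

Finally, $\langle\widehat\beta,X\rangle$ is linear in $(\xi,\eta)$. Let $\widehat v$ be its coefficient on $\eta$. ∎

### 5.2 Correlation with the weak block

We first show that inner products with a few other codes carry little linear information about $\eta$. The reason is that a change in $\eta$ can be compensated by a much smaller change in $\xi$.

**Lemma 5.** *Fix codes $u_1,\dots,u_l$ with $l\le d-6$. Let $\Xi$ and $H$ have columns $\xi_i$ and $\eta_i$. Suppose that $\Xi$ has rank $l$, and put $\chi=\|\Xi^\dagger\|\|H\|$. Let $u$ be a fresh code and $\Theta$ a square integrable function of $(\langle u,u_1\rangle,\dots,\langle u,u_l\rangle,\|u\|^2)$. Then, for every $e\in\mathbb R^d$,*
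$$
|\mathbb E[\Theta\langle e,\eta\rangle]|\le q\,\|e\|\,(1+2\chi^2)^{1/2}(\mathbb E\Theta^2)^{1/2}.
$$

*Proof.* Write $\Theta=\Theta(A_1,A_2)$, where
$$
A_1=\Xi^\top\xi+qH^\top\eta,\qquad A_2=\|\xi\|^2+q\|\eta\|^2 .
$$
By density, we may take $\Theta$ smooth and compactly supported. Put $e'=\Xi(\Xi^\top\Xi)^{-1}H^\top e$, so that $\Xi^\top e'=H^\top e$ and $\|e'\|\le\chi\|e\|$. Gaussian integration by parts gives
$$
\begin{aligned}
\mathbb E[\Theta\langle e,\eta\rangle]&=q\,\mathbb E\langle\nabla_1\Theta,H^\top e\rangle+2q\,\mathbb E[\partial_2\Theta\,\langle e,\eta\rangle],\\
\mathbb E[\Theta\langle e',\xi\rangle]&=\mathbb E\langle\nabla_1\Theta,H^\top e\rangle+2\,\mathbb E[\partial_2\Theta\,\langle e',\xi\rangle].
\end{aligned}
$$

Let $U$ be the squared norm of the component of $\xi$ orthogonal to the range of $\Xi$. It is chi-squared with $\nu=d-l\ge6$ degrees of freedom, and independent of $(A_1,A_2-U,\eta,\langle e',\xi\rangle)$. Integration by parts in its density gives $2\mathbb Eg'(U)=\mathbb E[g(U)(1-(\nu-2)/U)]$ for smooth, compactly supported $g$. Eliminating the derivatives of $\Theta$, we find
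$$
\mathbb E[\Theta\langle e,\eta\rangle]=q\,\mathbb E\Big[\Theta\Big\{\langle e',\xi\rangle+\Big(1-\frac{\nu-2}U\Big)\big(\langle e,\eta\rangle-\langle e',\xi\rangle\big)\Big\}\Big].
$$
The factor $1-(\nu-2)/U$ has mean zero and variance $2/(\nu-4)\le1$. So the expression in braces has second moment at most $\|e\|^2+2\|e'\|^2$. The Cauchy–Schwarz inequality concludes the proof. ∎

A bounded function of a curve can have correlation of order one with $\eta$ if it is designed with knowledge of $W$. The next proposition shows that $k$ sample curves do not provide enough of that knowledge, even when their codes are revealed.

**Proposition 3.** *Let $d=2k+8$, and let $u_1,\dots,u_k$ be independent codes, independent of $W$. Let $\Phi:\mathbb R^{100d}\to[-1,1]$ be a jointly measurable random function that is conditionally independent of $W$ given $(u_i,Wu_i)_{i\le k}$. If $\mathbb E_u$ denotes expectation over a fresh code, then*
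$$
\mathbb E\big\|\mathbb E_u[\Phi(Wu)\,\eta]\big\|^2\le C\,\frac\lambda\mu
$$
*for an absolute constant $C$.*

*Proof.* Condition on $(u_i,Wu_i)_{i\le k}$ and $\Phi$. Let $P$ be the projection onto the orthogonal complement of $u_1,\dots,u_k$. Then $W(I-P)$ is fixed, while $WP$ retains its Gaussian law. We write $\mathbb E_W$ for this conditional expectation. For a fixed code $u$,
$$
Wu=W(I-P)u+\frac{\|Pu\|}{\sqrt{100d}}\,g_u,
$$
where $g_u$ is standard normal. Hence $\bar\Phi(u)=\mathbb E_W\Phi(Wu)$ depends only on $(I-P)u$ and $\|Pu\|$. Equivalently, it is a function of $(\langle u,u_i\rangle)_{i\le k}$ and $\|u\|^2$.

For two codes $u,u'$, the vectors $g_u,g_{u'}$ are jointly Gaussian with cross-covariance $rI$, where
$$
r=\frac{\langle Pu,Pu'\rangle}{\|Pu\|\|Pu'\|}.
$$
Gebelein's inequality [14], which follows from the Hermite expansion, states that any functions of $g_u$ and $g_{u'}$ have correlation at most $|r|$ in absolute value. Therefore
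$$
\mathbb E_W[\Phi(Wu)\Phi(Wu')]=\bar\Phi(u)\bar\Phi(u')+\Theta(u,u'),\qquad|\Theta|\le|r|.
$$
For fixed $u_{k+1}:=u'$, the remainder $\Theta$ is a function of $(I-P)u$, $\|Pu\|$ and $r$. It is thus a function of $(\langle u,u_i\rangle)_{i\le k+1}$ and $\|u\|^2$.

Taking $u,u'$ to be independent fresh codes, we have
$$
\mathbb E_W\big\|\mathbb E_u[\Phi(Wu)\eta]\big\|^2=\big\|\mathbb E_u[\bar\Phi(u)\eta]\big\|^2+\mathbb E_{u'}\mathbb E_u[\Theta(u,u')\langle\eta,\eta'\rangle]. \tag{13}
$$
Let $\chi_l$ be the quantity of Lemma 5 for the first $l$ codes. The two Gaussian matrix facts give $\mathbb E\|H\|^2\lesssim d$ and $\mathbb E\|\Xi^\dagger\|^2\lesssim1/d$ for $l\le k+1$. By independence, $\mathbb E\chi_l^2\lesssim1$.

Apply Lemma 5 with $l=k$ and take the supremum over unit vectors $e$. The first term of (13) is then at most $q^2(1+2\chi_k^2)$.

For the second term, fix $u'$. The variable $\langle u,Pu'\rangle/\|Pu'\|$ is centered Gaussian with variance at most $\mu$. Also $\|Pu\|^2\ge\mu U_0$, where $U_0$ is the squared norm of the component of $\xi$ orthogonal to $\xi_1,\dots,\xi_k$. Since $U_0$ is chi-squared with $d-k$ degrees of freedom,
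$$
\mathbb E_u\Theta^2\le\mathbb E_ur^2\le(3\,\mathbb EU_0^{-2})^{1/2}\le\frac{\sqrt3}{d-k-4}\le\frac4d .
$$
Lemma 5, with $l=k+1$ and $e=\eta'$, gives
$$
|\mathbb E_u[\Theta\langle\eta,\eta'\rangle]|\le2q\,\frac{\|\eta'\|}{\sqrt d}\,(1+2\chi_{k+1}^2)^{1/2}.
$$
The expectation of (13) is therefore $O(q^2+q)=O(q)$. ∎

### 5.3 Information in a private message

Fix the shared randomness; all bounds below are uniform in its value. Let $\mathcal U$ consist of $W$ and the codes of all unlabeled curves. For a labeled record $o=(u,Y)$, the score with respect to $v$ is $\psi(o)=\eta\zeta/\sigma^2$. For a machine with message $Z$, put
$$
\Psi(Z)=\mathbb E\Big[\sum_{i=1}^n\psi(o_i)\,\Big|\,Z,\mathcal U\Big],\qquad\iota=\mathbb E\|\Psi(Z)\|^2 .
$$
Here $v$ is fixed, and the last expectation includes $\mathcal U$.

**Proposition 4.** *For $\|v\|\le r_0$, every $(\varepsilon,\delta)$-private message satisfies*
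$$
\iota\lesssim nd,\qquad\iota\lesssim n^2(\varepsilon^2+\delta d).
$$
*If $d=2k+8$, then also $\iota\lesssim n^2(\varepsilon^2\lambda/\mu+\delta d)$.*

*Proof.* The first bound is Jensen's inequality. For the others, we use $\iota=\sum_i\mathbb E\langle\psi(o_i),\Psi(Z)\rangle$.

Fix $i$. Let $D'$ be the local data set with $o_i$ replaced by a fresh record. Let $Q'$ be the message law on $D'$, and $Q_o$ the message law when that record is replaced by $o$. Clipping the likelihood ratio to $[e^{-\varepsilon},e^\varepsilon]$ gives
$$
Q_o=(1+F_o)Q'+R_o^+-R_o^-,\qquad|F_o|\le2\varepsilon,
$$
where
$$
R_o^+=(Q_o-e^\varepsilon Q')_+\le Q_o,\qquad R_o^-=(e^{-\varepsilon}Q'-Q_o)_+\le Q' .
$$
By privacy, both remainders have mass at most $\delta$. The densities can be chosen jointly measurable because the message space is standard Borel.

Now take $o=o_i$. Both data sets have the true law jointly with $\mathcal U$, so
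$$
\mathbb E\int\|\Psi\|^2dQ_o=\mathbb E\int\|\Psi\|^2dQ'=\iota .
$$
Given $D'$ and $\mathcal U$, the score $\psi(o)$ has mean zero and mean squared norm $d/\sigma^2$. Thus the summand $Q'$ contributes nothing to $\mathbb E\int\langle\psi(o),\Psi\rangle\,dQ_o$. Applying the Cauchy–Schwarz inequality to the other three summands,
$$
\mathbb E\langle\psi(o_i),\Psi(Z)\rangle\le\sqrt\iota\,\Big(\sqrt{\mathcal V_i}+\frac{2\sqrt{\delta d}}\sigma\Big),\qquad\mathcal V_i=\mathbb E\big\|\mathbb E_o[F_o(Z')\psi(o)]\big\|^2, \tag{14}
$$
where $Z'$ is drawn from $Q'$.

The machine sees only the curve and its response. Hence $F_o(Z')=F(Wu,Y)$ for a function $F$ determined by $(D',Z')$. Let $\phi$ be the $N(0,\sigma^2)$ density. Then
$$
\mathbb E_o[F_o(Z')\psi(o)]=-\mathbb E_u\Big[\eta\int F(Wu,y)\,\phi'(y-\langle v,\eta\rangle)\,dy\Big].
$$
Put $\bar F(x)=-\int F(x,y)\phi'(y)\,dy$, so that $|\bar F|\le2\varepsilon/\sigma$. Since $\|\phi''\|_{L^1}\le2/\sigma^2$, removing the shift $\langle v,\eta\rangle$ changes the inner integral by at most $4\varepsilon|\langle v,\eta\rangle|/\sigma^2$. Testing against unit vectors, we get
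$$
\big\|\mathbb E_o[F_o(Z')\psi(o)]-\mathbb E_u[\bar F(Wu)\eta]\big\|\le4\varepsilon\|v\|/\sigma^2 .
$$
Here $\|v\|^2\lesssim\lambda^s\lesssim\lambda/\mu\le1$, because $s\ge1$ and $\mu\lesssim1$.

We always have $\|\mathbb E_u[\bar F(Wu)\eta]\|\le2\varepsilon/\sigma$, so $\mathcal V_i\lesssim\varepsilon^2$. Moreover, $(D',Z')$ is generated from the $k$ codes of $D'$, their images under $W$, and independent randomness. If $d=2k+8$, Proposition 3 therefore applies to $\Phi=\sigma\bar F/(2\varepsilon)$ and gives $\mathcal V_i\lesssim\varepsilon^2\lambda/\mu$. Summing (14) over $i$ proves both claims. ∎

### 5.4 Deriving the lower bound: proof of Theorem 2

We use the van Trees argument [15]. Independently of $\mathcal U$, draw the coordinates of $v$ independently with density $\ell^{-1}\cos^2(\pi t/(2\ell))$ on $[-\ell,\ell]$, where $\ell=r_0/\sqrt d$. The joint density $\pi_0$ satisfies $\mathbb E\|\nabla\log\pi_0(v)\|^2=\pi^2d^2/r_0^2$.

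Allow $\widehat v$ to depend on $\mathcal U$ as well as the messages. We may assume that it lies in $[-\ell,\ell]^d$. Given $(\mathcal U,v)$, the machines are independent. Integrating by parts in $v$ and then conditioning on the messages gives
$$
d=\mathbb E\Big[\Big\langle\widehat v-v,\ \nabla\log\pi_0(v)+\sum_{j=1}^m\Psi_j\Big\rangle\,\Big|\,\mathcal G\Big].
$$
Given $(\mathcal U,v)$, the $\Psi_j$ are independent and centered. Let $\bar\iota$ be any of the bounds of Proposition 4. The Cauchy–Schwarz inequality, $\mathbb P(\mathcal G)\ge1/2$ and Lemma 4 yield
$$
\sup_{\mathcal P}\mathbb E\mathcal R(\widehat\beta)\ge\mathbb E\big[\|\widehat v-v\|^2\mid\mathcal G\big]\ge\frac{d^2}{2m\bar\iota+\pi^2d^2/r_0^2}\gtrsim\min\Big\{\lambda^s,\frac{d^2}{m\bar\iota}\Big\}. \tag{15}
$$
The prior does not depend on the shared randomness, so (15) remains valid after averaging over it. We now make three choices of $(d,\lambda)$.

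*First term.* Take $d=\lceil N^{\alpha/(s+\alpha)}\rceil$, $\lambda=\mu_d$ and $\bar\iota\asymp nd$. Then (15) is $\gtrsim N^{-s/(s+\alpha)}$.

*Second term.* Take $d=\lceil N_\varepsilon^{\alpha/(s+2\alpha)}\rceil$ and $\lambda=\mu_d$. Since $N_\varepsilon\le N^2$ and $\alpha/(s+2\alpha)\le1/4$, we have $d\le2\sqrt N$ and $\delta d\le2\varepsilon^2$. With $\bar\iota\asymp n^2\varepsilon^2$, (15) is $\gtrsim\min\{1,N_\varepsilon^{-s/(s+2\alpha)}\}$.

*Third term.* Take $d=2k+8$, and define $\lambda$ by
$$
\lambda^{s+1}=k^{2-1/\alpha}/N_\varepsilon .
$$
The third term of (5) is $\lambda^s$. If $\lambda>\mu_d$, then $k\gtrsim\lambda^{-\alpha}$, so $\lambda^{s+2\alpha}\lesssim1/N_\varepsilon$ and this term is dominated by the second.

Suppose that $\lambda\le\mu_d$. Then $\lambda^2\gtrsim\lambda^{s+1}$. Using $\alpha<1/2$ and $k\ge n$,
$$
\frac\lambda{d\mu_d}\asymp\lambda k^{1/\alpha-1}\gtrsim\frac{k^{1/(2\alpha)}}{\sqrt{N_\varepsilon}}\ge\frac1{\sqrt N}.
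$$
Hence $\delta d\lesssim\varepsilon^2\lambda/\mu_d$, and Proposition 4 allows $\bar\iota\asymp n^2\varepsilon^2\lambda/\mu_d$. It follows that
$$
\frac{d^2}{m\bar\iota}\asymp\frac{k^{2-1/\alpha}}{N_\varepsilon\lambda}=\lambda^s .
$$
The largest of the three lower bounds is $\gtrsim\mathcal T(k)$. ∎

### 5.5 Proofs of Corollaries 1, 2 and Proposition 1

*Proof of Corollary 1.* We have $\mathcal T(1+\varepsilon k)\le\varepsilon^{2-1/\alpha}\mathcal T(k)$. If $k\ge2n$, then also $\mathcal T(1+k-n)\lesssim\mathcal T(k)$. Combine Theorems 1 and 2. ∎

*Proof of Corollary 2.* Note that $N_\varepsilon=(m^*/m)N^{(s+2\alpha)/(s+\alpha)}$. So the second term of (5) is $(m/m^*)^{s/(s+2\alpha)}$ times the first.

If $m\le m^*$, then $\varepsilon n\ge\varepsilon^2n\ge N^{\alpha/(s+\alpha)}$. Hence $N_\varepsilon(\varepsilon n)^{1/\alpha-2}\ge N^{(s+1)/(s+\alpha)}$, and $\mathcal T(1+\varepsilon n)\le3N^{-s/(s+\alpha)}$. Theorem 1 with $k=n$ gives part 1.

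If $m\ge m^*$, the second term dominates the first. The third term decreases in $k$ and equals the second at $k=k^*$. Together with Theorem 2, this gives part 2. ∎

*Proof of Proposition 1.* On one machine, let $\mathbf K=(\langle X_i,L_KX_l\rangle/n)_{i,l}$. By induction, $\beta_{t,D_j}=L_K\sum_ia_iX_i$, where
$$
(a_i)_i=\frac1n\sum_{l=0}^{t-1}\gamma_l\prod_{l<l'<t}(I-\gamma_{l'}\mathbf K)\,(Y_i)_i .
$$
Since $0\preceq\gamma_l\mathbf K\preceq I$, the matrix acting on $(Y_i)_i$ is positive definite. Given the curves and the other noise variables, $a_i$ is therefore a nonconstant affine function of $\zeta_i$. So $a_i\ne0$ almost surely.

Now $L_K^{-1}\overline\beta=m^{-1}\sum_{i=1}^Na_iX_i$, and the statistic equals $m^{-1}\sum_ia_i\,J^{-1}\sum_{j\le J}\xi_{ij}\xi_j^\circ$. By the strong law of large numbers [11], it tends to $a_i/m$ if $X^\circ=X_i$, and to zero for an independent curve. ∎
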